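\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ca}{{\cal A}}
\newcommand{\ch}{{\cal H}}
\newcommand{\ck}{{\cal K}}
\newcommand{\cm}{{\cal M}}
\newcommand{\cs}{{\cal S}}
\newcommand{\cx}{{\cal X}}
\newcommand{\mlo}{\underline{\mu}}
\newcommand{\mhi}{\overline{\mu}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{definition}[thm]{Definition}

\begin{document}

\title{An infinite server system with general packing constraints:\\
a greedy algorithm with square-root optimality gap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a service system that models the placement of virtual machines on the hosts of a data center, where the goal is to keep few hosts occupied.

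Customers of several types arrive in Poisson flows and have independent exponential service times. There are infinitely many servers, and the combinations of customers that can share a server form a finite monotone set. A customer is placed on arrival and cannot be moved. The mean number of customers in the system is $r$. The {\em gap} of a placement rule is the excess of the mean number of occupied servers over the linear programming lower bound.

We introduce a rule called {\em Graded Greedy}, which uses only the current numbers of servers in each configuration. It needs no rates, tuning parameters or placeholder customers (tokens). We prove that its gap is $O(\sqrt r)$. Earlier bounds were $O(r^p)$, $p>1/2$, without knowledge of the rates, and $O(\sqrt r)$ with it; both used tokens. We also find the order of the best possible gap in every instance: it is $\sqrt r$, unless the dual linear program has a unique solution and that solution is a 0--1 vector, in which case the best gap is bounded. In the closed version of the system, Graded Greedy has a bounded gap in every instance.
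\end{abstract}

\section{Introduction}
\label{sec-intro}

A cloud data center has to choose a host for each virtual machine (VM) at the moment the VM is requested. Several VMs can run on one host if their combined requirements for CPU, memory and other resources fit. Since an empty host can be switched off, one would like to occupy as few hosts as possible. VMs leave at unpredictable times, so a good packing keeps deteriorating and has to be repaired by new arrivals. Demand is usually not known in advance, which makes rules that look only at the current state particularly attractive.

We use the model of Stolyar \cite{St13}. Its assumptions are:\\
(a) the {\em configurations}, i.e.\ the combinations of customers (VMs) that fit into one server (host), form a finite set, closed under removal of customers;\\
(b) the supply of servers is unlimited, and a customer stays in the server chosen on arrival;\\
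(c) service times are independent and do not depend on the placement;\\
(d) input flows are Poisson and service times are exponential. (The last condition is relaxed in Section~\ref{sec-hazard}.)

Let $X_k$ be the number of servers in configuration $k$, and $r$ the mean number of customers. The main theorem of \cite{St13} says that a greedy rule minimizes $\sum_k X_k^{1+\alpha}$, for fixed $\alpha>0$, to leading order as $r\to\infty$. This objective is a proxy for the number $\sum_k X_k$ of occupied servers, and no rate of convergence is given. The rule also relies on {\em tokens}, which are placeholders created at departure times and later replaced by arriving customers.

We treat $\sum_k X_k$ itself, remove the tokens, and bound the gap by $O(\sqrt r)$. We show that no online rule does better, outside an explicit class of instances. The algorithm has two ingredients. First, it aims at a safety stock of servers in each configuration, and the targets are {\em graded}: the fewer customers a configuration has, the larger its target. As a result, a greedy choice never needs a configuration that is out of stock, and tokens become unnecessary. Second, the common scale of the stocks is kept proportional to the current excess of occupied servers. The excess then decays exponentially until it reaches the level $\sqrt r$ of the random fluctuations.

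\subsection{Previous work}

The closest work is that of Stolyar and Zhong \cite{SZ13}. They introduced greedy placement with sublinear safety stocks (GSS), with the same target $r^p$ for all configurations. For $p\in(1/2,1)$ they proved that the stationary state is within $O(r^p)$ of the optimal set, with probability tending to one. This holds in the closed system and, with tokens, in the open system. The idea of safety stocks and the shape of our penalty come from \cite{SZ13}: if all grades $b_k$ below are replaced by $1$, our weights become theirs. The use of weight differences along edges as dual variables goes back to \cite{St13}.

The randomized rule GRAND \cite{SZ15,SZ21} uses no tokens and much less state information than we do. Its gap is shown in \cite{SZ21} to be $o(r)$; see \cite{St24} for an extension to ranked servers. Hong, Xie and Wang \cite{HXW23} obtain gap $O(\sqrt r)$ in a model with time-varying item sizes, and point out that their result specializes to the present model. Their policy is built from a linear program whose input includes the rates, and it maintains tokens and virtual jobs. Thus the order $\sqrt r$ was known to be attainable when the rates are given. To our knowledge, it was not known to be attainable by a rule that sees only the current state, nor was it known when this order is optimal.

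For stochastic bin packing without departures, greedy minimization of a penalty function underlies the Sum-of-Squares algorithm \cite{Cs06} and the primal-dual algorithms of \cite{GR20}. In processing networks, Huang and Neely \cite{HN11} shift a quadratic Lyapunov function so that a MaxWeight rule never tries to draw from an empty queue. Our grading applies this idea to the lattice of configurations. Tying a penalty parameter to the current gap is familiar from interior point methods; here that parameter also serves as the Lyapunov function.

\section{Model and main results}
\label{sec-model}

Customer types are $i=1,\ldots,I$. A configuration is a vector $k\in\mathbb{Z}_+^I$, where $k_i$ counts the type $i$ customers in a server. The set $\bar\ck$ of allowed configurations is finite, contains the unit vectors $e_i$, and contains every $k'\in\mathbb{Z}_+^I$ such that $k'\le k$ for some $k\in\bar\ck$. Put $\ck=\bar\ck\setminus\{0\}$, $|k|=\sum_i k_i$ and $\kappa=\max_{k\in\ck}|k|$. We assume $\kappa\ge2$, since otherwise there are no decisions to make.

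Type $i$ customers arrive as a Poisson flow of rate $\Lambda_i$, and their service times are exponential with rate $\mu_i$; all these are independent. We write $\Lambda_i=\mu_i\rho_i r$, where $\rho_i>0$, $\sum_i\rho_i=1$ and $r\ge1$. In limits as $r\to\infty$, the vectors $\rho$ and $\mu$ are fixed. Let
$$
\mlo=\min_i\mu_i,\qquad \mhi=\max_i\mu_i,\qquad \chi=\mhi/\mlo .
$$
A {\em state} is a vector $X=\{X_k,\ k\in\ck\}$ of non-negative integers. It determines the number of occupied servers, the vector of customer counts, and the total number of customers:
$$
N=\sum_k X_k,\qquad Y=\sum_k kX_k,\qquad Z=\sum_i Y_i .
$$

An {\em edge} is a pair $(k,i)$ with $k\in\ck$ and $k_i\ge1$; the set of edges is $\cm$. An arrival along $(k,i)$ turns a server in configuration $k-e_i$ into one in configuration $k$. It adds to $X$ the vector $v_{ki}$, which has $+1$ in position $k$ and, if $k\ne e_i$, $-1$ in position $k-e_i$. A departure along $(k,i)$ subtracts $v_{ki}$. Two states that differ by some $v_{ki}$ are {\em neighbors}. An edge is {\em available} if $k=e_i$ or $X_{k-e_i}>0$. Each arrival must be placed along an available edge of its type.

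If this edge is a function of the state and the type, then $X(t)$ is a Markov chain. The processes $Y_i(t)$ are independent $M/M/\infty$ queues under any rule. Hence the empty state is positive recurrent and is reached from every state, and there is a unique stationary distribution. Under it, $Y_i$ is Poisson with mean $\rho_i r$.

Our benchmark is the linear program
\begin{equation}
\label{eq-lp}
L(y)=\min\Big\{\sum_k x_k \ :\ x\in\R_+^{\ck},\ \sum_k kx_k=y\Big\},\qquad y\in\R_+^I .
\end{equation}
Let $\cx$ and $\cx^*$ be its feasible and optimal sets for $y=\rho$. By duality,
\begin{equation}
\label{eq-dual}
L(y)=\max_{\xi\in\ch}\xi\cdot y,\qquad
\ch=\{\xi\in\R_+^I : \xi\cdot k\le1\ \ \forall k\in\ck\}\subseteq[0,1]^I .
\end{equation}
(We may require $\xi\ge0$ because, by monotonicity of $\bar\ck$, the positive part of a dual feasible vector is dual feasible.) So $L$ is convex, non-decreasing and positively homogeneous, and $L(y+e_i)\le L(y)+1$. The {\em excess} of a state is
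$$
G(X)=N-L(Y)\ge0 .
$$
No repacking of the customers present can save more than $G(X)$ servers. By Jensen's inequality, the stationary {\em gap} $\E N-rL(\rho)$ of any rule is non-negative.

Define the {\em grades} $b_k$ and two constants by
$$
b_k=\kappa+1-|k|\in\{1,\ldots,\kappa\},\qquad B=\sum_{k\in\ck}b_k^2,\qquad \Gamma=I\kappa^I .
$$
At {\em scale} $s\ge1$, the target stock of configuration $k$ is $b_ks$. The scaled shortages and the penalty are
\begin{equation}
\label{eq-penalty}
u_k=u_k(X,s)=(b_k-X_k/s)^+,\qquad P(X,s)=\frac s2\sum_{k\in\ck}u_k^2 .
\end{equation}

\begin{definition}[Graded Greedy discipline]
\label{def-gg}
In each form, ties are resolved by any fixed rule.
\begin{enumerate}
\item {\em Integral form (GG-I).} The scale $s$ is a constant. A customer is placed along an available edge for which the resulting value of $N+P(\cdot,s)$ is least.
\item {\em Differential form (GG-D).} The scale $s$ is a given function of the state. Let $w_k=1-u_k(X,s)$ for $k\in\ck$ and $w_0=0$, where $X$ is the state found by an arriving type $i$ customer. The customer is placed along an available edge $(k,i)$ with the least value of
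$$
\Delta_{ki}=w_k-w_{k-e_i}.
$$
\item {\em Self-tuning form (GG-S).} This is GG-D with the scale
\begin{equation}
\label{eq-scale}
s(X)=\min\{s\ge1\ :\ G(X)+P(X,s)\le 2Bs\}.
\end{equation}
\end{enumerate}
\end{definition}

The rule GG-S is determined by $\ck$ alone. The linear program enters only through its value $L(Y)$, a fixed piecewise linear function of the current customer counts.

The {\bf main results} are the following. Here $C$ depends only on $\ck$.\\
{\em
(a) In the closed system, GG-I with a suitable constant scale has excess at most $C$ in steady state, for any customer population. (Theorem~\ref{th-closed}.)\\
(b) In the original system, GG-S has gap at most $C\chi\sqrt r$, for all values of the rates. From an initial state with $O(r)$ customers, its mean excess is $O(\sqrt r)$ after time $O(\log r)$. (Theorem~\ref{th-open}.)\\
(c) Every online policy, even one that knows the rates, has gap at least of order $\sqrt r$, unless \eqref{eq-dual} with $y=\rho$ has a unique maximizer and it is a 0--1 vector. In that case a bounded gap is attainable. (Theorem~\ref{th-lower}.)\\
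In addition, the linear program can be dropped from the algorithm, at the cost of a slowly growing factor in the gap or of knowing an upper bound on $\chi$ (Theorem~\ref{th-noLP}). Grading also removes the need for tokens for the objective $\sum_kX_k^{1+\alpha}$ of \cite{St13} (Theorem~\ref{th-convex}), whereas the unmodified Greedy-D rule of \cite{St13} can fail for it (Proposition~\ref{prop-example}).
}

\subsection{Basic notation and conventions}

We write $a^+=\max\{a,0\}$. The Euclidean norm is $\|\cdot\|$, and $d(x,U)$ is the Euclidean distance from $x$ to a set $U$. Convergence in distribution is denoted by $\implies$, and $X(\infty)$ has the stationary distribution. Primed quantities, such as $Y'$ and $Z'$, refer to a state $X'$. Except in Section~\ref{sec-convex}, the symbols $C,C_0,C_1,\ldots$ are positive constants that depend only on $\ck$. The value of $C$ may change from line to line.

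\section{Closed system. Bounded excess under GG-I}
\label{sec-closed}

In the closed system of \cite{St13} the vector $Y$ is fixed. A customer who completes service is removed from its server and placed again at once. This describes VMs that stay forever and are occasionally allowed to migrate. The state is a finite Markov chain.

\begin{thm}
\label{th-closed}
Consider the closed system with any $Y\in\mathbb{Z}_+^I$, under GG-I with $s=9\Gamma|\cm|$. Every recurrent state satisfies
$$
N\le L(Y)+9B\Gamma|\cm| .
$$
In particular, this holds with probability one under every stationary distribution.
\end{thm}

The proof is in Section~\ref{sec-proof-closed}. We first record the properties of the penalty that are used throughout the paper.

\begin{lem}
\label{lem-penalty}
We have $0\le P(X,s)\le Bs/2$, and $\pi=\pi(X,s):=\partial P/\partial s$ lies in $[0,B/2]$. If $X,X'$ are neighbors, $s,s'\ge1$ and $|s'-s|\le1$, then, with $u=u(X,s)$,
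\begin{align}
|P(X',s)-P(X,s)|&\le\kappa, \label{eq-P0}\\
P(X',s)-P(X,s)&\le -u\cdot(X'-X)+1/s, \label{eq-P1}\\
P(X',s')-P(X,s)&\le -u\cdot(X'-X)+\pi\,(s'-s)+C/s. \label{eq-P2}
\end{align}
\end{lem}

{\em Proof.} Regard $P$ as a function on $\R_+^{\ck}\times(0,\infty)$. It is continuously differentiable, with
$$
\partial P/\partial X_k=-u_k,\qquad \partial P/\partial s=\sum_k(b_ku_k-u_k^2/2).
$$
Since $0\le u_k\le b_k$, the bounds on $P$ and $\pi$ follow. Between neighbors, at most one coordinate goes up by one and at most one goes down by one. These changes affect $P$ in opposite directions, each by at most $\kappa$, which gives \eqref{eq-P0}. Each $u_k$ is $(1/s)$-Lipschitz in $X_k$, so each changed coordinate contributes a Taylor remainder of at most $1/(2s)$. This gives \eqref{eq-P1}.

Where $u_k>0$ we have $\partial u_k/\partial s=X_k/s^2\le b_k/s$. On the segment from $(X,s)$ to $(X',s')$ the scale is at least $s/2$. The gradient of $P$ is therefore $(C/s)$-Lipschitz on this segment, and \eqref{eq-P2} follows. $\Box$

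\section{A certificate of near-optimality and related properties}
\label{sec-certificate}

This section is deterministic. Fix a state $X$ and a scale $s\ge1$. For use in Section~\ref{sec-convex}, we allow weights
$$
w_k=c_k-u_k\quad(k\in\ck),\qquad w_0=0,
$$
where the {\em costs} $c_k$ are any numbers such that
\begin{equation}
\label{eq-costs}
c_{e_i}+c_{k-e_i}-c_k\le1\qquad\mbox{for all }(k,i)\in\cm\mbox{ with }k\ne e_i .
\end{equation}
Definition~\ref{def-gg} corresponds to $c_k\equiv1$. With $\Delta_{ki}=w_k-w_{k-e_i}$, put
$$
\eta_i=\min_{k:\,(k,i)\in\cm}\Delta_{ki},\qquad
g_{ki}=\Delta_{ki}-\eta_i\ge0,\qquad
\sigma_k=w_k-\eta\cdot k,
$$
$$
D=\sum_{(k,i)\in\cm}\min\{X_k,s\}\,g_{ki}.
$$
The minimum defining $\eta_i$ is over all type $i$ edges, available or not. To first order, $g_{ki}$ is the gain from moving a type $i$ customer out of configuration $k$ to its best position. We will show that a small value of $D$ certifies a small excess.

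The first lemma is the reason that tokens are not needed.

\begin{lem}
\label{lem-available}
For each $i$, the minimum $\eta_i$ is attained on an available edge.
\end{lem}

{\em Proof.} If $(k,i)$ is not available, then $k\ne e_i$ and $X_{k-e_i}=0$. Thus $u_{k-e_i}=b_k+1\ge u_k+1$. By \eqref{eq-costs},
$$
\Delta_{ki}\ge c_k-c_{k-e_i}+1\ge c_{e_i}\ge w_{e_i}=\Delta_{e_i,i}.
$$
The edge $(e_i,i)$ is always available. $\Box$

Call a configuration $k$ {\em saturated} if $X_k\ge b_ks$, that is, if $u_k=0$.

\begin{lem}
\label{lem-chain}
We have $\sigma_k\ge0$ for all $k\in\ck$. If $k$ is saturated, then $D\ge(s/2)\min\{\sigma_k,1\}$.
\end{lem}

{\em Proof.} Remove the customers of $k$ one by one. This gives configurations $k=k^0,k^1,\ldots,k^m=0$, with $k^{j+1}=k^j-e_{i_j}$. Let $g_j=g_{k^j,i_j}$ and $t_j=g_0+\cdots+g_{j-1}$, with $t_0=0$. The differences $\Delta_{k^j,i_j}$ add up to $w_k$, so $\sigma_k=t_m\ge0$.

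Suppose $u_k=0$. For $j\le m-2$, the inequality $\eta_{i_j}\le w_{e_{i_j}}\le c_{e_{i_j}}$ and \eqref{eq-costs} give
$$
u_{k^{j+1}}-u_{k^j}=g_j+\eta_{i_j}+c_{k^{j+1}}-c_{k^j}\le g_j+1 .
$$
Hence $u_{k^j}\le j+t_j$ for $j\le m-1$. Since $b_{k^j}=b_k+j\ge1+j$,
$$
X_{k^j}/s\ge b_{k^j}-u_{k^j}\ge1-t_j .
$$
Keep only the edges $(k^j,i_j)$ in the sum $D$. As $(1-t)^+$ is non-increasing,
$$
D\ge s\sum_{j=0}^{m-1}(1-t_j)^+(t_{j+1}-t_j)\ge s\int_0^{\sigma_k}(1-t)^+dt\ge\frac s2\min\{\sigma_k,1\}.\qquad\Box
$$

\begin{lem}
\label{lem-key}
Let $c_k\equiv1$. If $G(X)>Bs$, then $D\ge s/(2\Gamma)$.
\end{lem}

{\em Proof.} Let $\cs$ be the set of saturated configurations. Let $X'$ equal $X$ on $\cs$ and zero elsewhere. Then $N'\ge N-s\sum_kb_k\ge N-Bs$ and $L(Y')\le L(Y)$, so $N'>L(Y')$. Subtracting $X'$ from an optimal solution of \eqref{eq-lp} for $y=Y'$, we obtain $z\in\R^{\ck}$ with
\begin{equation}
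\label{eq-direction}
\sum_kkz_k=0,\qquad\sum_kz_k<0,\qquad z_k\ge0\ \mbox{ for }k\notin\cs .
\end{equation}
We use a standard fact \cite{Ro69}. A non-zero vector $z$ in the kernel of a matrix is a sum of non-zero kernel vectors of minimal support, whose non-zero entries have the same signs as the corresponding entries of $z$. One of these summands also satisfies \eqref{eq-direction}, so we may assume that $z$ has minimal support.

The support then consists of $m+1$ configurations spanning a space of dimension $m\le I$. By Cramer's rule, after multiplication by a positive number, the non-zero entries of $z$ are, up to sign, $m\times m$ minors of the matrix with columns $k$. They are integers, and Hadamard's inequality bounds their absolute values by $\kappa^I$. In particular $\sum_kz_k\le-1$. Some entry is positive, because the columns are non-negative and non-zero. So at most $I$ entries are negative, they all lie in $\cs$, and their absolute values add up to at most $\Gamma$.

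For every $k$ we have $1-\eta\cdot k=\sigma_k+u_k\ge0$, and on $\cs$ this number equals $\sigma_k$. Therefore
$$
-1\ge\sum_kz_k=\sum_kz_k(1-\eta\cdot k)\ge-\Gamma\max_{k\in\cs}\sigma_k .
$$
Some saturated $k$ thus has $\sigma_k\ge1/\Gamma$, and Lemma~\ref{lem-chain} completes the proof. $\Box$

\section{Proof of Theorem~\ref{th-closed}}
\label{sec-proof-closed}

Write $V(X)=N+P(X,s)$. A customer who has completed service can be put back where it was. Hence $V$ never increases under GG-I, and no transition out of a recurrent state can strictly decrease it.

Let $X$ be recurrent, and let $(k,i)$ be an edge with $X_k\ge1$. Put $X'=X-v_{ki}$. By \eqref{eq-P1},
$$
V(X')\le V(X)-\Delta_{ki}(X)+1/s .
$$
The weights at $X$ and $X'$ differ by at most $1/s$, so $\eta_i(X')\le\eta_i(X)+2/s$. Let $X''$ be the state after GG-I has placed the removed customer. Lemma~\ref{lem-available} and \eqref{eq-P1}, applied at $X'$, give
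$$
V(X)=V(X'')\le V(X')+\eta_i(X')+1/s\le V(X)-g_{ki}(X)+4/s .
$$
So $g_{ki}\le4/s$ whenever $X_k\ge1$. It follows that $D\le4|\cm|<s/(2\Gamma)$, and Lemma~\ref{lem-key} gives $G(X)\le Bs$. $\Box$

\section{Original system. Square-root gap under GG-S}
\label{sec-open}

We now turn to the system with exogenous arrivals. The following is the main result of the paper.

\begin{thm}
\label{th-open}
Let $\delta=1/(4B\Gamma)$. There is a constant $C$, depending only on $\ck$, such that the following holds under GG-S for all $\rho$, $\mu$ and $r\ge1$. For any initial state with $Z_0$ customers and any $t\ge0$,
\begin{equation}
\label{eq-transient}
\E\,G(X(t))^2\le C\chi^2\left[r+(r+Z_0)^2e^{-\delta\mlo t}\right].
\end{equation}
In steady state, $\E\,G(X(\infty))^2\le C\chi^2r$ and
\begin{equation}
\label{eq-stationary}
0\le\E\sum_kX_k(\infty)-rL(\rho)\le C\chi\sqrt r,\qquad
\E\,d\big(X(\infty)/r,\cx^*\big)\le\frac{C\chi}{\sqrt r}.
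\end{equation}
\end{thm}

Let $\ca$ be the generator of $X(\cdot)$. We apply it only to functions bounded by a polynomial in $Z$. Since $Z(t)$ is at most $Z(0)$ plus a Poisson variable, Dynkin's formula holds for such functions, and $\E\,\ca V(X(\infty))=0$.

Denote by $\nu_{ki}=\mu_ik_iX_k$ the departure rate along $(k,i)$, and put
$$
\nu_i=\sum_k\nu_{ki}=\mu_iY_i,\qquad M=\sum_i|\Lambda_i-\nu_i|,\qquad R=\sum_i(\Lambda_i+\nu_i).
$$
Here $R$ is the total transition rate, typically of order $r$. The imbalance $M$ between arrivals and departures is typically of order $\sqrt r$.

\begin{lem}
\label{lem-drift}
Fix $X$, $s$ and weights $w$ as in Section~\ref{sec-certificate}. Suppose that in state $X$ arrivals are placed along available edges with the least $\Delta_{ki}$. Let a function $V$, a vector $\theta\in\R^I$ and a number $\epsilon$ satisfy
$$
V(X')-V(X)\le w\cdot(X'-X)+\theta\cdot(Y'-Y)+\epsilon
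$$
for all neighbors $X'$ of $X$. Then
$$
\ca V(X)\le-\mlo D+M\max_i|\eta_i+\theta_i|+\epsilon R .
$$
\end{lem}

{\em Proof.} Note that $w\cdot v_{ki}=\Delta_{ki}=\eta_i+g_{ki}$. By Lemma~\ref{lem-available}, arrivals use edges with $g_{ki}=0$. Therefore
\begin{align*}
\ca V(X)-\epsilon R&\le\sum_i\Lambda_i(\eta_i+\theta_i)-\sum_{(k,i)}\nu_{ki}(\eta_i+g_{ki}+\theta_i)\\
&=\sum_i(\Lambda_i-\nu_i)(\eta_i+\theta_i)-\sum_{(k,i)}\nu_{ki}g_{ki}.
\end{align*}
It remains to use $g_{ki}\ge0$ and $\nu_{ki}\ge\mlo X_k$. $\Box$

Next we study the scale \eqref{eq-scale}. Put
$$
h(X,s)=G(X)+P(X,s)-2Bs .
$$
By Lemma~\ref{lem-penalty}, $\partial h/\partial s\in[-2B,-3B/2]$. So $s(X)$ is well defined, and $h(X,s(X))=0$ whenever $s(X)>1$.

\begin{lem}
\label{lem-scale}
(i) For every state, $G(X)\le2Bs(X)$ and $s(X)\le\max\{1,Z\}$. If $s(X)>1$, then $G(X)\ge3Bs(X)/2$.\\
(ii) If $X$ and $X'$ are neighbors, then $|s(X')-s(X)|\le1/2$.
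\end{lem}

{\em Proof.} Part (i) follows from $0\le P\le Bs/2$ and $G\le Z$.

For (ii), an arrival increases both $N$ and $L(Y)$ by amounts in $[0,1]$, so $|G(X')-G(X)|\le1$. By \eqref{eq-P0}, $|h(X',s)-h(X,s)|\le1+\kappa$ for all $s\ge1$. Since $B\ge b_{e_1}^2=\kappa^2$ and $\kappa\ge2$,
$$
h\big(X',s(X)+1/2\big)\le1+\kappa-3B/4\le0 .
$$
Thus $s(X')\le s(X)+1/2$. The roles of $X$ and $X'$ can be exchanged. $\Box$

\begin{lem}
\label{lem-lyapunov}
Under GG-S, in every state,
\begin{equation}
\label{eq-lyapunov}
\ca(s^2)(X)\le-\delta\mlo\,s(X)^2+C\left(\mlo+R+M^2/\mlo\right).
\end{equation}
\end{lem}

{\em Proof.} Write $s=s(X)$. If $s<2$, then $\ca(s^2)\le CR$ by Lemma~\ref{lem-scale}(ii), while $\delta s^2\le1$. So \eqref{eq-lyapunov} holds in this case.

Let $s\ge2$, and let $\xi\in\ch$ attain the maximum in \eqref{eq-dual} for $y=Y$. Consider a neighbor $X'$ and write $s'=s(X')$. Since $L(Y')\ge\xi\cdot Y'$,
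\begin{equation}
\label{eq-G}
G(X')-G(X)\le N'-N-\xi\cdot(Y'-Y).
\end{equation}
Both $s$ and $s'$ exceed $1$, so $h(X,s)=h(X',s')=0$. Adding \eqref{eq-G} and \eqref{eq-P2}, we obtain
$$
a\,(s'-s)\le w\cdot(X'-X)-\xi\cdot(Y'-Y)+C/s,\qquad a=2B-\pi(X,s)\in[3B/2,2B].
$$
The number $a$ does not depend on $X'$. Apply Lemma~\ref{lem-drift} at $X$, with $V(\cdot)=a\,s(\cdot)$ and $\theta=-\xi$. Since $|\eta_i-\xi_i|\le C$,
$$
a\,\ca s(X)\le-\mlo D+CM+CR/s .
$$
By Lemma~\ref{lem-scale}(i) we have $G(X)>Bs$, so $D\ge s/(2\Gamma)$ by Lemma~\ref{lem-key}. Hence
$$
\ca s(X)\le-\delta\mlo s+CM+CR/s .
$$
Using Lemma~\ref{lem-scale}(ii) once more,
$$
\ca(s^2)(X)\le2s\,\ca s(X)+R/4\le-2\delta\mlo s^2+CMs+CR .
$$
Finally, $CMs\le\delta\mlo s^2+C^2M^2/(4\delta\mlo)$. $\Box$

{\em Proof of Theorem~\ref{th-open}.} The variable $Y_i(t)$ is the sum of a binomial variable with parameters $Y_i(0)$ and $e^{-\mu_it}$, and an independent Poisson variable with mean $\rho_ir(1-e^{-\mu_it})$. Therefore $\E Z(t)\le r+Z_0e^{-\mlo t}$ and
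$$
\E(Y_i(t)-\rho_ir)^2\le(Y_i(0)-\rho_ir)^2e^{-2\mu_it}+Y_i(0)e^{-\mu_it}+\rho_ir .
$$
Since $R\le\mhi(r+Z)$ and $M^2\le I\mhi^2\|Y-r\rho\|^2$, at time $t$ we have
\begin{equation}
\label{eq-moments}
\E\left(\mlo+R+M^2/\mlo\right)\le C\mlo\chi^2\left[r+(r+Z_0)^2e^{-\mlo t}\right].
\end{equation}
Let $m(t)=\E\,s(X(t))^2$. By Dynkin's formula, \eqref{eq-lyapunov} and \eqref{eq-moments}, for almost all $t$,
$$
m'(t)\le-\delta\mlo\,m(t)+C\mlo\chi^2\left[r+(r+Z_0)^2e^{-\mlo t}\right].
$$
Also $m(0)\le(1+Z_0)^2$ and $\delta\le1/4$. Integration gives
$$
m(t)\le C\chi^2\left[r+(r+Z_0)^2e^{-\delta\mlo t}\right].
$$
As $G\le2Bs$, this proves \eqref{eq-transient}. Letting $t\to\infty$ and using Fatou's lemma, we get $\E\,G(X(\infty))^2\le C\chi^2r$.

By \eqref{eq-dual}, $|N-rL(\rho)|\le G+\sum_i|Y_i-\rho_ir|$. In steady state the last sum has mean at most $\sqrt{Ir}$, which gives the first bound in \eqref{eq-stationary}. For the second we use Hoffman's bound \cite{Ho52}: the distance from a point to a non-empty polyhedron is at most a constant times the total violation of its constraints, where the constant depends only on the constraint matrix. It yields
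$$
d(X/r,\cx^*)\le\frac Cr\Big(|N-rL(\rho)|+\sum_i|Y_i-\rho_ir|\Big),
$$
and we take expectations. $\Box$

\section{The best possible order of the gap}
\label{sec-lower}

\subsection{Results.}

An {\em online policy} may use the rates, the entire past and independent randomization. It does not know future arrivals or remaining service times, and it cannot move customers. Start from the empty state, and define the best possible gap by
$$
\mathrm{gap}^*(r)=\inf\ \liminf_{T\to\infty}\frac1T\int_0^T\E N(t)\,dt\ -\ rL(\rho),
$$
where the infimum is over online policies.

Let $\ch^*=\{\xi\in\ch:\xi\cdot\rho=L(\rho)\}$. Call the instance $(\ck,\rho)$ {\em exceptional} if $\ch^*$ consists of a single vector and this vector belongs to $\{0,1\}^I$. In such an instance there are ``large'' customers, no two of which can share a server, and all other customers fit next to them with room to spare. If $2e_i\in\ck$ for all $i$, then no $\rho$ is exceptional, because the vectors in $\ch^*$ are non-zero and have coordinates at most $1/2$.

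\begin{thm}
\label{th-lower}
Fix $\ck$, $\rho$ and $\mu$.\\
(i) If the instance is not exceptional, then $\liminf_{r\to\infty}\mathrm{gap}^*(r)/\sqrt r>0$. Consequently, for large $r$ the gap of GG-S is within a constant factor of $\mathrm{gap}^*(r)$.\\
(ii) If the instance is exceptional, then $\limsup_{r\to\infty}\mathrm{gap}^*(r)<\infty$.
\end{thm}

The reason for (i) is that the load often drops by order $\sqrt r$ within a unit of time. The number of occupied servers can follow such a drop only if order $\sqrt r$ servers are already underused.

\subsection{Proof of Theorem~\ref{th-lower}.}

(i) The convex set $\ch^*$ contains a vector $\xi$ with a coordinate in $(0,1)$. Indeed, otherwise it would be a convex subset of $\{0,1\}^I$, hence a single 0--1 vector. Put
$$
J=\{i:0<\xi_i<1\},\qquad\bar\xi=\max_{i\in J}\xi_i<1,\qquad U=\sum_{i\in J}\xi_iY_i .
$$
Let $\ck_J$ be the set of configurations containing a customer with type in $J$, and let $N_J=\sum_{k\in\ck_J}X_k$. A configuration $k\in\ck_J$ contains no type with $\xi_i=1$, because $\xi\cdot k\le1$. Therefore
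\begin{equation}
\label{eq-waste}
W:=N_J-U=\sum_{k\in\ck_J}X_k(1-\xi\cdot k),\qquad 0\le W\le N-\xi\cdot Y .
\end{equation}

The count $N_J$ can decrease only when a customer with type in $J$ leaves a server in which it was the only such customer. Each server of this kind contributes at least $1-\bar\xi$ to $W$. So, under any online policy, downward jumps of $N_J$ have intensity at most $\gamma W$, where $\gamma=\mhi/(1-\bar\xi)$. By \eqref{eq-waste},
$$
U(t)-U(t+1)\le N_J(t)-N_J(t+1)+W(t+1).
$$
Taking positive parts and expectations,
\begin{equation}
\label{eq-drop}
\E\big(U(t)-U(t+1)\big)^+\le\gamma\int_t^{t+1}\E W(\tau)\,d\tau+\E W(t+1).
\end{equation}

The left side does not depend on the policy. As $t\to\infty$, it converges to
$$
\ell_r=\E\Big(\sum_{i\in J}\xi_i(\Pi_i-\Pi_i')\Big)^+,
$$
where $\Pi_i,\Pi_i'$ are independent Poisson variables with mean $\rho_ir(1-e^{-\mu_i})$. They count the customers present at only the first, and only the second, of the two times. By the central limit theorem and Fatou's lemma, $\liminf_r\ell_r/\sqrt r>0$. Averaging \eqref{eq-drop} over $t$ gives
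$$
\liminf_{T\to\infty}\frac1T\int_0^T\E W(t)\,dt\ge\frac{\ell_r}{1+\gamma}.
$$
Since $\xi\cdot\E Y(t)\to rL(\rho)$, we obtain $\mathrm{gap}^*(r)\ge\ell_r/(1+\gamma)$ from \eqref{eq-waste}. The statement about GG-S follows from Theorem~\ref{th-open}.

(ii) Let $\ch^*=\{\xi\}$. Put $\rho_i'=(1-\epsilon)\rho_i$ if $\xi_i=1$, and $\rho_i'=(1+\epsilon)\rho_i$ if $\xi_i=0$. The polytope $\ch$ has finitely many vertices, so we can fix $\epsilon\in(0,1)$ such that $\xi$ is also optimal for $y=\rho'$. Let $x'$ solve \eqref{eq-lp} for $y=\rho'$. By complementary slackness, $\xi\cdot k=1$ whenever $x_k'>0$.

For each $k$, reserve $\lfloor rx_k'\rfloor$ servers, each with $k_i$ slots for type $i$. There are $n_i=\sum_kk_i\lfloor rx_k'\rfloor$ slots of type $i$, and $\xi\cdot n$ reserved servers. An arrival takes a free slot of its type if there is one. Otherwise it gets an unreserved server to itself. The number $O_i$ of occupied type $i$ slots is then the occupancy of an Erlang loss system with $n_i$ servers and offered load $\rho_ir$. We have
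\begin{equation}
\label{eq-slots}
N\le\xi\cdot n+\sum_i(Y_i-O_i)=\xi\cdot Y+\sum_{i:\,\xi_i=1}(n_i-O_i)+\sum_{i:\,\xi_i=0}(Y_i-O_i).
\end{equation}

If $\xi_i=1$, the stationary probabilities $q_j$ of $n_i-O_i=j$ satisfy $q_{j+1}/q_j=(n_i-j)/(\rho_ir)\le1-\epsilon$. So $\E(n_i-O_i)\le1/\epsilon$. If $\xi_i=0$, then $n_i\ge(1+\epsilon/2)\rho_ir$ for large $r$. With $\Pi$ Poisson of mean $\rho_ir$, Erlang's formula gives
$$
\E(Y_i-O_i)=\rho_ir\,\pr\{\Pi=n_i\}/\pr\{\Pi\le n_i\}\to0 .
$$
Now \eqref{eq-slots} yields $\limsup_r\mathrm{gap}^*(r)\le I/\epsilon$. $\Box$

\section{Some generalizations}
\label{sec-general}

\subsection{A scale that depends only on the number of customers.}

The next result requires no linear program. The algorithm uses the same information as GSS \cite{SZ13} and is as simple.

\begin{thm}
\label{th-noLP}
There are constants $C_0\ge1$ and $C$, depending only on $\ck$, with the following property. Let $f:\R_+\to[1,\infty)$ be concave, non-decreasing and $1$-Lipschitz. Consider GG-D with $s=f(Z)$. If $f(r)\ge C_0\chi\sqrt r$, then
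$$
\E\sum_kX_k(\infty)-rL(\rho)\le Cf(r).
$$
\end{thm}

For example, $f(z)=a\sqrt{z+a^2}$ with $a\ge C_0\chi$ gives gap $O(\sqrt r)$. If nothing is known about $\chi$, any such $f$ with $f(z)/\sqrt z\to\infty$, however slowly, gives gap $O(f(r))$.

{\em Proof.} Let $V_0(X)=G(X)+P(X,f(Z))$. By concavity, $f(Z')-f(Z)\le\phi\,(Z'-Z)$, where $\phi\in[0,1]$ is the right derivative of $f$ at $Z$. Recall that $\pi\ge0$. By \eqref{eq-G} and \eqref{eq-P2}, Lemma~\ref{lem-drift} applies with $\theta_i=\pi\phi-\xi_i$, and
$$
\ca V_0\le-\mlo D+C_1M+CR/s .
$$
To cancel the term with $M$, let $\psi(y)=\sqrt{y^2+r}$ and $Q=\sum_i\psi(Y_i-\rho_ir)$. Since $y\psi'(y)\ge|y|-\sqrt r$ and $\psi''\le1/\sqrt r$,
$$
\ca Q\le-M+I\mhi\sqrt r+R/\sqrt r .
$$
The function $V=V_0+C_1Q$ satisfies $V\ge G$, has jumps bounded by $C$, and
\begin{equation}
\label{eq-V}
\ca V\le-\mlo D+C\left(\mhi\sqrt r+R/\sqrt r+R/s\right),\qquad\ca(V^2)\le2V\ca V+CR .
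\end{equation}
Put $\bar s=f(r)$ and $\gamma=\mlo/(8\Gamma)$. The hypothesis implies $\bar s\ge\sqrt r$, $\mhi\le C\gamma\bar s$ and $\mhi r\le C\gamma\bar s^2$.

Suppose $r/2\le Z\le2r$. Then $\bar s/2\le s\le2\bar s$ and $R\le3\mhi r$, so $\ca V\le-\mlo D+C_2\mhi\sqrt r$. With $C_0=\max\{1,8\Gamma C_2\}$ we get $\ca V\le-\mlo D+\gamma\bar s$. If $G>Bs$, Lemma~\ref{lem-key} gives $\mlo D\ge2\gamma\bar s$, and so $\ca V\le-\gamma\bar s$. If $G\le Bs$, then $\ca V\le\gamma\bar s$ and $V\le C(\bar s+Q)$. In both cases
$$
\ca(V^2)+2\gamma\bar sV\le C\gamma\bar s(\bar s+Q).
$$

Suppose $Z\notin[r/2,2r]$. By \eqref{eq-V}, $\ca V\le C\mhi(r+Z)$. Since $f(Z)\le\bar s+Z$, we also have $V\le C\bar s(r+Z)$. Hence
$$
\ca(V^2)+2\gamma\bar sV\le C\gamma\bar s^2(r+Z)^2 .
$$

In steady state $\E\,\ca(V^2)=0$ and $\E Q\le C\sqrt r$. Poisson tail bounds give $\E[(r+Z)^2;\,Z\notin[r/2,2r]]\le C$ for all $r\ge1$. Taking expectations in the last two displays, we obtain $\E G\le\E V\le C\bar s$. Finally, $\E L(Y)\le rL(\rho)+\sqrt{Ir}$. $\Box$

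\subsection{Convex objectives.}
\label{sec-convex}

Let $F$ be convex and continuously differentiable on $[0,1]^{\ck}$, with a gradient that is H\"older continuous of order $\beta\in(0,1]$. After multiplying $F$ by a positive constant, we may assume $|\partial F/\partial x_k|\le1/3$. This covers the objective $\sum_kx_k^{1+\alpha}$ of \cite{St13}, with $\beta=\min\{\alpha,1\}$. Let $F^*$ be the minimum of $F$ on $\cx$, and $\cx_F^*$ the set of minimizers. In this subsection, constants may depend on everything except $r$ and the state.

Put $x=X/Z$, with $x=0$ in the empty state. Consider GG-D with the weights
\begin{equation}
\label{eq-convex-weights}
w_k=c_k-u_k(X,s),\qquad c=\nabla F(x),\qquad s=(1+Z)^p .
\end{equation}
These costs satisfy \eqref{eq-costs}.

\begin{thm}
\label{th-convex}
Let $\max\{1/2,1-\beta\}<p<1$. Under GG-D with the weights \eqref{eq-convex-weights}, in steady state,
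$$
\E\big(F(X/Z)-F^*\big)^+=O\big(r^{p-1}+r^{1/2-p}+r^{1-\beta-p}\big).
$$
Consequently, $d(X(\infty)/r,\cx_F^*)\implies0$ as $r\to\infty$.
\end{thm}

{\em Proof.} Let $X,X'$ be neighbors with $Z\ge2$. Then $\|x'-x\|\le C/Z$, so $F(x')\le F(x)+c\cdot(x'-x)+CZ^{-1-\beta}$. Multiplying by $Z'$ gives
$$
Z'F(x')-ZF(x)\le c\cdot(X'-X)+\big(F(x)-c\cdot x\big)(Z'-Z)+C(1+Z)^{-\beta}.
$$
With a larger $C$ this also holds for $Z\le1$. Let $V=ZF(x)+P(X,s)$, and treat the change of $s$ as in the proof of Theorem~\ref{th-noLP}. Then \eqref{eq-P2} and Lemma~\ref{lem-drift} give
$$
\ca V\le-\mlo D+CM+CR\big[(1+Z)^{-\beta}+(1+Z)^{-p}\big].
$$
Taking stationary expectations and using $p>1/2$,
\begin{equation}
\label{eq-ED}
\E D\le C\big(r^{1/2}+r^{1-\beta}\big).
\end{equation}

Let $Z\ge1$ and $x^*\in\cx_F^*$. By Lemma~\ref{lem-chain}, $c_k-\eta\cdot k=\sigma_k+u_k\in[0,C]$. Convexity gives
$$
F(x)-F^*\le c\cdot(x-x^*)\le\sum_kx_k(\sigma_k+u_k)+\eta\cdot(Y/Z-\rho).
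$$
If $k$ is saturated, then $u_k=0$ and $\sigma_k\le C\min\{\sigma_k,1\}\le CD/s$, again by Lemma~\ref{lem-chain}. Otherwise $x_k\le\kappa s/Z$. Thus
$$
F(x)-F^*\le C\big(D/s+s/Z+\|Y/Z-\rho\|\big).
$$
We use this bound and \eqref{eq-ED} on the event $Z\ge r/2$, where the last term contributes $O(r^{-1/2})$ to the expectation. The complementary event has exponentially small probability, and $F$ is bounded. This proves the first claim.

Any limit in distribution of $X/Z$ is therefore concentrated on points of $\cx$ with $F\le F^*$, that is, on $\cx_F^*$. Since $Z/r\implies1$, the second claim follows. $\Box$

The Greedy-D rule of \cite{St13} uses the weights $w_k=X_k^\alpha$, with no penalty and no tokens. It is explained there why the optimality proof for the closed system does not extend to the original system. The next example shows that the conclusion fails too, so some modification is necessary.

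\begin{prop}
\label{prop-example}
For every $\alpha>0$ there is an instance in which, under Greedy-D in the original system, $X(\infty)/r$ does not converge in distribution to the minimizer $x^*$ of $\sum_kx_k^{1+\alpha}$ on $\cx$.
\end{prop}

{\em Proof.} Let $\ck=\{e_1,e_2,e_3,e_1+e_3,e_2+e_3\}$, and label these configurations $1,2,3,13,23$. Let all $\mu_i=1$. Take $\rho_1=2\rho_2$, and $\rho_3$ so small that $2\rho_3<\rho_2$ and $\rho_2^\alpha+\rho_3^\alpha\le(\rho_1-\rho_3)^\alpha$. Then
$$
x_1^*=\rho_1-\rho_3,\qquad x_2^*=\rho_2,\qquad x_{13}^*=\rho_3,\qquad x_3^*=x_{23}^*=0 .
$$
Indeed, the optimality conditions $(x_k^*)^\alpha=(\zeta\cdot k)^+$ hold with $\zeta_1=(\rho_1-\rho_3)^\alpha$, $\zeta_2=\rho_2^\alpha$ and $\zeta_3=\rho_3^\alpha-\zeta_1$.

The event $2Y_3<\min\{Y_1,Y_2\}$ has stationary probability tending to one. On it, $X_{j3}\le Y_3<X_j$ for $j=1,2$, so an arrival of type $1$ or $2$ joins a server in configuration $e_3$ whenever there is one. Let $q_r=\pr\{X_3>0\}$. Flow balance for configurations $23$ and $3$ gives
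$$
2\,\E X_{23}\ge\rho_2r\,(q_r-o(1)),\qquad\E X_{13}\le(\rho_1+\rho_2)rq_r+\E X_3 .
$$
Suppose $X(\infty)/r\implies x^*$. By uniform integrability, the means converge as well. The first inequality gives $q_r\to0$, and then the second gives $\rho_3\le0$, a contradiction. $\Box$

\subsection{Non-exponential service times.}
\label{sec-hazard}

Suppose that all service times have hazard rates with values in $[\mlo,\mhi]\subset(0,\infty)$, and let $\chi=\mhi/\mlo$. Let $\Psi_i$ be the survival function for type $i$, and put $\rho_ir=\Lambda_i\int_0^\infty\Psi_i(a)\,da$. Then \eqref{eq-transient} holds for GG-S started from the empty state.

To see this, let $\nu_{ki}$ be the sum of the current hazard rates of the type $i$ customers in servers with configuration $k$. Define $\nu_i=\sum_k\nu_{ki}$, $M$, $R$ and $\ca$ with these intensities. Lemmas~\ref{lem-drift} and~\ref{lem-lyapunov} use no property of the departure rates except $\nu_{ki}\ge\mlo X_k$, so they remain valid.

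At time $t$, the ages of the type $i$ customers form a Poisson process on $[0,t]$ with intensity $\Lambda_i\Psi_i(a)$. Hence $\nu_i$ has mean $\Lambda_i(1-\Psi_i(t))$ and variance at most $\mhi\Lambda_i$. Since $\Lambda_i\le\mhi r$ and $\Psi_i(t)\le e^{-\mlo t}$, the bound \eqref{eq-moments} holds with $Z_0=0$. The derivation of \eqref{eq-transient} from \eqref{eq-lyapunov} and \eqref{eq-moments} is unchanged.

\section{Discussion}
\label{sec-discussion}

Outside the exceptional instances, knowledge of the rates, memory and tokens can improve the gap by at most a constant factor over a deterministic rule that sees only the current state. Theorems~\ref{th-closed} and~\ref{th-lower} also separate the closed and the original systems, for which the results of \cite{St13,SZ13} have the same form. The gap is bounded in the former and is in general of order $\sqrt r$ in the latter.

Our bounds are sharp in $r$, but we have not tried to optimize their dependence on $\ck$ or $\chi$. The constants involve $|\ck|$ and $\Gamma=I\kappa^I$, so they are large when there are many types. For vector packing, \cite{St13} reduces the number of variables by aggregating configurations with equal resource usage. We do not know whether the $O(\sqrt r)$ bound survives such aggregation.

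Two further questions remain open. The first is whether one rule can achieve $O(\sqrt r)$ for all rates with neither the value $L(Y)$ nor a bound on $\chi$. Theorem~\ref{th-noLP} misses this by a slowly growing factor. The second concerns the exceptional instances. There our policy with bounded gap uses the loads $\rho_ir$, and for GG-S we have proved only the general bound $O(\sqrt r)$.

\end{document}
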